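# A Spectral Criterion for the Convergence of Discounted Optimal Control Without Linear Stabilizability

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the discounted infinite horizon problem for smooth, forward complete, control-affine systems in continuous time. The control cost is quadratic and the state cost has a quadratic lower bound. We assume that the undiscounted cost-to-go is finite and continuous at the origin, but not that the linearization is stabilizable. We prove that, for all sufficiently small discount rates, the optimal trajectories converge exponentially from an open dense subset of a given bounded open set if and only if the linearization has no uncontrollable eigenvalue on the imaginary axis. Unstable uncontrollable eigenvalues are thus allowed, although they defeat unconstrained receding horizon control for every horizon and every smooth terminal cost. For systems that are controllable at second order, we decide by an eigenvalue test, for all but finitely many discount rates, whether the origin is stable and attracts nearby optimal trajectories exponentially. A weighted growth condition gives stability and convergence from every initial state of the bounded set when the criterion holds and the rate is small. An example shows that exceptional initial states cannot be excluded in general.

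**Keywords:** Nonlinear control, Discounted optimal control, Uncontrollable linearization

## I. Introduction

Discounting is the usual way to pose an infinite horizon problem in dynamic programming and reinforcement learning, but a discounted optimal policy need not drive the state to its target. Gul Mohamed, Abhijeet, Sharma, Goyal and Chakravorty [1] studied this question for systems that are not linearly controllable. Given a set of initial states and a terminal set, they obtain a discount factor for which the optimal trajectories enter the terminal set. Their factor depends on the terminal set, and they point out that their argument offers no practical way to find it. Two questions remain. When does a single discount factor give convergence to the origin itself? And which discount factors do so?

For a general nonlinear system, the available theory gives practical stability as the discount factor tends to one [2], [3], [4]. Asymptotic stability is obtained under *cost controllability*, which bounds the cost-to-go by a multiple of the stage cost [2], [3], [4], [5]. For a quadratic cost, this leads to exponentially decaying states and controls of size $O(|x(0)|)$, which is possible only if the linearization is stabilizable. The local regulator theory of Lukes [6] also assumes stabilizability. In economic growth theory, convergence is related to a saddle point of the discounted Hamiltonian system [7], [8], and optimality is deduced from convexity.

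Without linear stabilizability, the known results for quadratic costs are mostly negative. An unstable uncontrollable eigenvalue rules out stabilization by a $C^1$ feedback vanishing at the origin [9], although a continuous feedback may succeed [10]. Model predictive control (MPC) with a quadratic cost and no terminal conditions fails on nonholonomic vehicles for every horizon [11], [12]. The established remedy is to replace the quadratic cost by one adapted to the system [13], [14].

Here the cost is left unchanged. The main contribution is Theorem 2: under Assumptions A1 and A2 below, weak discounting gives exponential convergence from an open dense set exactly when the Hautus test holds *on the imaginary axis*. Theorem 3 identifies the admissible discount rates for systems that are controllable at second order. Theorem 4 gives stability under a weighted growth condition that allows higher order controllability. Together with Proposition 1, these results show that discounting stabilizes some systems on which every finite horizon fails. We work in continuous time, whereas [1] uses discrete time, and we impose no state or control constraints.

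Section II formulates the problem. Section III proves the criterion, Section IV treats stability, and Section V gives examples.

## II. Problem Formulation

For a discount rate $\rho>0$, consider

$$
V_\rho(x)=\min_{u}\int_0^\infty e^{-\rho t}c(x(t),u(t))\,dt,\qquad c(x,u)=q(x)+|u|^2, \tag{D-IHOCP}
$$

$$
\text{subject to}\quad \dot x=f(x)+G(x)u,\qquad x(0)=x\in\mathbb R^n,\quad u(t)\in\mathbb R^m. \tag{1}
$$

The discount factor per unit time is $\beta=e^{-\rho}$. A positive definite control weight can be absorbed into $G$. We write $V=V_\rho$ when $\rho$ is fixed, and $J^*=V_0$ for the undiscounted cost-to-go. The following two assumptions hold throughout.

**Assumption 1 (A1).** The maps $f,G,q$ are $C^\infty$, $f(0)=0$, $q(0)=0$, and $q(x)\ge a|x|^2$ for some $a>0$. Solutions of (1) exist for all $t\geq 0$ and all $u\in L^2_{\rm loc}$. They are bounded on $[0,T]$, uniformly for $(x(0),u)$ in bounded subsets of $\mathbb R^n\times L^2(0,T)$.

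**Assumption 2 (A2).** The function $J^*$ is finite everywhere and continuous at the origin.

A2 corresponds to the controllability and continuity hypotheses of [1, Thm. 1].

Put $A=Df(0)$, $B=G(0)$ and $Q=D^2q(0)\succ0$. An eigenvalue $\mu$ of $A$ is *uncontrollable* if $\operatorname{rank}[A-\mu I,\ B]<n$. We call $\rho$ *nonresonant* if it is not the real part of an uncontrollable eigenvalue. All but finitely many rates are nonresonant.

A *pair* is a solution $(x,u)$ of (1). It *converges exponentially* if $\int_0^\infty e^{\varepsilon t}c\,dt<\infty$ for some $\varepsilon>0$. Let $\mathcal E_\rho$ be the set of initial states that have an exponentially convergent optimal pair. A pair is *$r$-small* on an interval $I$ if

$$
|x(t)|\le r\quad\text{and}\quad \int_{I\cap[t,t+1]}|u|^2\le r^2\qquad\text{for all }t\in I.
$$

Gronwall's inequality shows that, whenever the integral on the right is small enough,

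$$
\sup_{[t,t+1]}|x|^2\le C\int_t^{t+1}c\,ds. \tag{2}
$$

In particular, the state of an exponentially convergent pair decays exponentially.

On a finite interval, the solution and the cost depend smoothly on $(x(0),u)\in\mathbb R^n\times L^2$. We also use the following elementary facts.

**(F1)** *$V\le J^*$, and $J^*$ is locally bounded.* A trajectory of finite undiscounted cost visits the interior of $\{J^*\le1\}$. The same control takes nearby initial states there at bounded cost.

**(F2)** *Optimal pairs exist and $V$ is lower semicontinuous.* Take pairs with bounded initial states and costs. Along a subsequence, the controls converge weakly in $L^2_{\rm loc}$ and the states converge locally uniformly. Both terms of the cost are lower semicontinuous under this convergence. If the pairs are optimal, $x_j(0)\to x$ and $V(x_j(0))\to V(x)$, then the limit is optimal. In that case both terms of the cost converge, so the controls converge strongly in $L^2_{\rm loc}$.

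**(F3)** *$V$ is continuous at any state that has a bounded optimal trajectory.* Apply its control to nearby states on $[0,T]$. By (F1), the remaining discounted cost is at most $Ce^{-\rho T}$. This proves upper semicontinuity.

## III. Convergence of the Discounted Optimal Trajectories

### A. Entry into a Neighborhood of the Origin

We first record practical stability, in the spirit of [1], [2], [3].

**Lemma 1.** Let $\Omega^0$ be bounded and $r>0$. There are $\rho_0>0$ and $T_0$ such that, for $\rho\le\rho_0$, every optimal pair from $\Omega^0$ is $r$-small on $[T_0,\infty)$. One can take $T_0=0$ on a neighborhood of the origin that is independent of $\rho$. If $J^*(x)\le C(1+|x|^2)$, then $\rho_0$ can be chosen independently of $\Omega^0$.

*Proof.* Along an optimal pair, $v(t)=V(x(t))$ satisfies

$$
\dot v=\rho v-c,\qquad \int_t^{t+1}c\,ds\le e^\rho v(t). \tag{3}
$$

Let $\rho\le1$. By (2), there is $\eta>0$ such that the pair is $r$-small on any interval where $v\le\eta$. By A1 and A2, $q\ge q_0>0$ on $\{J^*\ge\eta\}$.

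Choose $\Lambda>\max(\eta,\sup_{\Omega^0}J^*)$ and let $\rho\le q_0/(2\Lambda)$. Then $\dot v\le-q_0/2$ whenever $\eta\le v\le\Lambda$. Hence $v\le\eta$ after time $2\Lambda/q_0$, and from the start if $J^*(x(0))\le\eta$.

Under the growth bound, $q\ge q_1J^*$ on $\{J^*\ge\eta\}$ for some $q_1>0$. Then $\rho\le q_1/2$ works for every $\Omega^0$. ∎

### B. The Costate Near the Origin

Along a pair, put $\mathcal A(t)=D_x(f+Gu)(x(t),u(t))$. A *multiplier* consists of a number $\nu$ and a function $p$ with

$$
\dot p=\rho p-\mathcal A(t)^{\mathsf T}p-\nu\nabla q(x),\qquad G(x)^{\mathsf T}p+2\nu u=0. \tag{4}
$$

It is *normal* if $\nu=1$, *abnormal* if $\nu=0$, and *bounded* if $p$ is bounded. For a normal multiplier,

$$
\dot x=\nabla_pH,\qquad \dot p=\rho p-\nabla_xH,\qquad H=q+p\cdot f-\tfrac14|G^{\mathsf T}p|^2. \tag{5}
$$

The linearization of (5) at the origin is

$$
\mathcal H_\rho=\begin{bmatrix}A&-\frac12BB^{\mathsf T}\\-Q&\rho I-A^{\mathsf T}\end{bmatrix}.
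$$

Let $n_-(\rho)$ be the number of its eigenvalues with negative real part.

**Lemma 2.** For $\rho\ge0$ we have $n_-(\rho)\le n$. Equality holds if and only if both of the following hold:

1. No uncontrollable eigenvalue has real part in $[0,\rho]$.
2. The discounted linear quadratic regulator (LQR), restricted to the controllable subspace, has a Hurwitz closed loop.

In that case the other $n$ eigenvalues have real part greater than $\rho$.

*Proof.* The matrix $\mathcal H_\rho-\frac\rho2I$ is Hamiltonian, so the spectrum of $\mathcal H_\rho$ is symmetric about $\rho/2$, as in [7]. In Kalman coordinates $\mathcal H_\rho$ is block triangular. Its eigenvalues come in pairs $\mu,\rho-\mu$, where $\mu$ is either uncontrollable or a closed loop eigenvalue of the LQR in condition 2. The latter have real part below $\rho/2$. Each pair contains at most one eigenvalue with negative real part, and the claims follow. ∎

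We use the stable manifold theorem [15, Ch. IX] in two forms.

**(M1)** The initial points of the solutions of (5) that tend to zero exponentially form a countable union of $C^1$ manifolds of dimension $n_-(\rho)$.

**(M2)** Suppose $\mathcal H_\rho$ has no imaginary eigenvalue. Then there is $r_1>0$ such that every solution with $|(x,p)|\le r_1$ for all $t\ge0$ starts on a fixed smooth embedded manifold of dimension $n_-(\rho)$. It decays at every rate smaller than the smallest decay rate of the stable eigenvalues. The analogous statement holds in reversed time. The radius $r_1$ can be chosen locally uniformly in $\rho$.

Lemma 1 makes the state small. To apply (M2), we must show that a normal costate exists and becomes small as well. Call $[\alpha,\gamma]$ a *gap* if $\alpha<\gamma$ and the interval contains the real part of no uncontrollable eigenvalue. The next estimate uses the Lyapunov–Perron method [16].

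**Lemma 3.** For each gap there are $r_0,C>0$ with the following property. Let $\alpha<\rho<\gamma$ and $\kappa=\min(\rho-\alpha,\gamma-\rho)$. If a pair is $r_0$-small on $[t_0,t_1]$, each of its multipliers satisfies, for $t_0<s<t_1$,

$$
|p(s)|\le C\Big[e^{-\kappa(s-t_0)}|p(t_0)|+e^{-\kappa(t_1-s)}|p(t_1)|+|\nu|\int_{t_0}^{t_1}e^{-\kappa|t-s|}(|x|+|u|)\,dt\Big]. \tag{6}
$$

*Proof.* By pole placement, choose $K$ so that $A_K=A+BK$ has no eigenvalue with real part in $[\alpha,\gamma]$. Let $P$ be its spectral projection for the eigenvalues with real part below $\alpha$. Set

$$
\Gamma(t)=\begin{cases}e^{tA_K}P,&t\ge0,\\-e^{tA_K}(I-P),&t<0,\end{cases}\qquad \omega(t)=\min(e^{\alpha t},e^{\gamma t}).
$$

Then $|\Gamma(t)|\le C\omega(t)e^{-\delta|t|}$ for some $\delta>0$, and $\omega(t)\omega(t')\le\omega(t+t')$.

Put $E(t)=\mathcal A(t)+G(x(t))K-A_K$, so that $|E|\le C(|x|+|u|)$. In the norm $\|\xi\|=\sup_t|\xi(t)|/\omega(t-s)$, the operator $\xi\mapsto\int\Gamma(\cdot-\tau)E(\tau)\xi(\tau)\,d\tau$ has norm at most $Cr_0$. Choose $r_0$ to make this at most $1/2$. For each unit vector $b$, the equation

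$$
\xi(t)=\Gamma(t-s)b+\int_{t_0}^{t_1}\Gamma(t-\tau)E(\tau)\xi(\tau)\,d\tau \tag{7}
$$

then has a solution with $|\xi(t)|\le C\omega(t-s)$. This also holds when $t_1=\infty$.

The function $\xi$ jumps by $b$ at $s$, and elsewhere solves $\dot\xi=(\mathcal A+GK)\xi$. Away from $s$, (4) gives

$$
\frac d{dt}\big(e^{-\rho(t-s)}p\cdot\xi\big)=-\nu e^{-\rho(t-s)}\ell,\qquad \ell=\nabla q(x)\cdot\xi+2u\cdot K\xi. \tag{8}
$$

Integrate on both sides of $s$. The two boundary terms at $s$ combine to $p(s)\cdot b$. Since $e^{-\rho t}\omega(t)\le e^{-\kappa|t|}$, we obtain (6). ∎

For a bounded multiplier on a half-line, we may let $t_1\to\infty$ and drop the second term of (6).

To produce a bounded multiplier we need a transversality condition. We obtain it by following the variation $\xi$ with an exact trajectory until the discounted tail is negligible.

**Lemma 4.** Let $\rho>0$ lie in the interior of a gap, and let an optimal pair be $r_0$-small on $[T_0,\infty)$. Fix $s>T_0$, and let $\xi$ solve (7) on $[T_0,\infty)$. As $h\to0$, there are points $z_h=x(s)+h\xi(s^+)+o(h)$ such that

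$$
V(z_h)\le V(x(s))+h\int_s^\infty e^{-\rho(t-s)}\ell\,dt+o(h), \tag{9}
$$

uniformly in the unit vector $b$. If $P=I$, then $z_h=x(s)+hb$.

*Proof.* Choose $\alpha'$ with $\max(\alpha,0)<\alpha'<\rho$, and put $T=s+\log(1/|h|)/\alpha'$. Then

$$
\varepsilon_h:=|h|\max_{s\le t\le T}\omega(t-s)\to0,\qquad e^{-\rho(T-s)}=o(h).
$$

The functions $(x+\chi,\ u+K\chi)$ form a pair if $\dot\chi=(A_K+E)\chi+R(t,\chi)$, where the remainder satisfies $R(t,0)=0$ and $|D_\chi R|\le C(1+|u|)|\chi|$ for $|\chi|\le1$. Seek $\chi=h\xi+\zeta$ on $[s,T]$, with

$$
\zeta(t)=\int_s^T\Gamma(t-\tau)\big[E\zeta+R(\tau,h\xi+\zeta)\big]d\tau .
$$

On the ball $\|\zeta\|\le|h|$, the right side has Lipschitz constant at most $\frac12+C\varepsilon_h$. Its value at $\zeta=0$ has norm at most $C\varepsilon_h|h|$. Hence it has a fixed point with $\|\zeta\|\le C\varepsilon_h|h|$. Put $z_h=x(s)+\chi(s)$. If $P=I$, then $\xi(s^+)=b$ and $\zeta(s)=0$.

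Follow this pair until $T$, and an optimal pair afterwards. By (F1), the discounted cost after $T$ is $o(h)$. On $[s,T]$, the stage cost differs from $c+h\ell$ by at most

$$
C\big((|x|+|u|)|\zeta|+|\chi|^2\big)\le C\varepsilon_h|h|\,(1+|u|)\,\omega(t-s).
$$

Since $\alpha<\rho$, the discounted integral of this error is $o(h)$. So is the discounted integral of $h\ell$ over $[T,\infty)$. This proves (9). ∎

A vector $p_0$ is a *proximal subgradient* of $V$ at $x_0$ if, for some $\sigma$ and all $z$ near $x_0$,

$$
V(z)\ge V(x_0)+p_0\cdot(z-x_0)-\sigma|z-x_0|^2.
$$

Let $\mathcal D$ be the set of points that have one. It is dense, because minimizers of $V+k|\cdot-x|^2$ belong to $\mathcal D$ and tend to $x$ as $k\to\infty$. The first assertion below follows an argument of Rifford and Trélat [17].

**Lemma 5.** Let $p_0$ be a proximal subgradient at $x_0$. The optimal pair from $x_0$ is unique and has a normal multiplier with $p(0)=p_0$. If the hypotheses of Lemma 4 hold, this multiplier is bounded.

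*Proof.* Take an optimal pair and fix $s>0$. For $(z,u')$ near $(x(s),u)$, let $X(z,u')$ be the initial state of the trajectory that has control $u'$ and ends at $z$ at time $s$. Let $\mathcal C(z,u')$ be its discounted cost on $[0,s]$. Dynamic programming gives

$$
\mathcal C(z,u')+e^{-\rho s}V(z)\ge V(x_0)+p_0\cdot(X-x_0)-\sigma|X-x_0|^2, \tag{10}
$$

with equality at $(x(s),u)$.

Let $p$ solve the first equation of (4) with $\nu=1$ and $p(0)=p_0$. The first variation of $p_0\cdot X-\mathcal C$ is

$$
e^{-\rho s}p(s)\cdot\delta z-\int_0^se^{-\rho t}(G^{\mathsf T}p+2u)\cdot\delta u\,dt.
$$

Varying $u'$ in (10) gives $G^{\mathsf T}p+2u=0$. Thus $(x,p)$ is the solution of (5) from $(x_0,p_0)$, which proves uniqueness. Varying $z$ gives

$$
V(z)\ge V(x(s))+p(s)\cdot(z-x(s))+o(|z-x(s)|).
$$

Now let $s>T_0$. Combine this inequality with (9), for both signs of $h$, to get

$$
p(s)\cdot\xi(s^+)=\int_s^\infty e^{-\rho(t-s)}\ell\,dt.
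$$

The right side is bounded uniformly in $s$ and $b$. Integrating (8) over $[T_0,s]$ bounds $p(s)\cdot\xi(s^-)$ uniformly as well. The difference of the two is $p(s)\cdot b$, so $p$ is bounded. ∎

### C. From a Dense Set to an Open Set

Subgradients of $V$ can be unbounded, so one cannot pass directly to limits from $\mathcal D$. We remove the abnormal component of the multiplier first. This adapts a rank argument of Agrachev for sub-Riemannian distances [18].

**Lemma 6.** Let $\rho>0$ lie in the interior of a gap. Suppose each point of a nonempty open set $O$ has an optimal pair that is $r_0$-small on $[T_0,\infty)$. Then there are a nonempty open $O'\subset O$ and a constant $L$ with the following property. Each point of $O'$ has an optimal pair that is a limit of optimal pairs from $\mathcal D\cap O$ and has a normal multiplier with $\sup_{t\ge0}|(x,p)|\le L$.

*Proof.* We may take $O$ bounded. By (F3), $V$ is continuous on $O$. For $x\in\mathcal D\cap O$, consider the bounded multipliers of its unique optimal pair. Gronwall's inequality on $[0,T_0]$, followed by (6), gives

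$$
\sup_{t\ge0}|p(t)|\le C(|p(0)|+|\nu|), \tag{11}
$$

with $C$ independent of $x$.

Let $Z(x)$ be the vector space of initial values of the bounded abnormal multipliers. By Lemma 5, the initial values of the bounded normal multipliers form a translate of $Z(x)$. Let $p^x$ be the bounded normal multiplier with $p^x(0)\perp Z(x)$.

Choose $\bar x\in\mathcal D\cap O$ with $\dim Z(\bar x)$ minimal. We claim that $p^x(0)$ is bounded for $x\in\mathcal D$ near $\bar x$. Suppose instead that $x_j\to\bar x$ and $|p^{x_j}(0)|\to\infty$. By (F2) and uniqueness, the optimal pairs converge to that of $\bar x$. By (11), bounded multipliers whose data $(\nu,p(0))$ converge tend to a bounded multiplier at $\bar x$. Along a subsequence, therefore:

- The spaces $Z(x_j)$ converge to a subspace of $Z(\bar x)$. By minimality of the dimension, it is all of $Z(\bar x)$.
- The vectors $p^{x_j}(0)/|p^{x_j}(0)|$ converge to a unit vector in $Z(\bar x)$.

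This unit vector is orthogonal to $\lim Z(x_j)=Z(\bar x)$, a contradiction.

Let $O'$ be a small ball about $\bar x$. Approximate any point of $O'$ by points of $\mathcal D$, and pass to the limit using (F2) and (11). ∎

### D. The Spectral Criterion

We first show that the saddle point condition of Lemma 2 is necessary at every nonresonant rate.

**Theorem 1.** Let $\rho>0$ be nonresonant and $n_-(\rho)<n$. Then $\mathcal E_\rho$ has empty interior. If, in addition, all uncontrollable eigenvalues have real part below $\rho$, then $\mathcal E_\rho$ has Hausdorff dimension at most $n_-(\rho)$.

*Proof.* Choose a gap with $\alpha<\rho<\gamma$. If an exponentially convergent pair has a bounded normal multiplier, (6) shows that $p$ also decays exponentially. By (M1), its initial state lies in a fixed set $\Sigma$ of Hausdorff dimension at most $n_-(\rho)$.

Suppose $\mathcal E_\rho$ contains a nonempty open set $O$. Let $O_j$ consist of the points of $O$ that have an optimal pair with $\int_0^\infty e^{t/j}c\,dt\le j$. These sets cover $O$, and they are closed in $O$ by (F2) and (F3). By Baire's theorem, some $O_j$ has nonempty interior. By (2), Lemma 6 applies to this interior. The pairs it provides satisfy the same integral bound, by lower semicontinuity. Hence $\Sigma$ contains an open set, which is impossible.

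For the second assertion, choose $K$ so that $P=I$. Take any exponentially convergent optimal pair. For $s>T_0$, (9) reads

$$
V(x(s)+z)\le V(x(s))+\pi_s\cdot z+o(|z|),
$$

with $\pi_s$ bounded uniformly in $s$. The control minimizes the cost on $[0,s]$ plus $e^{-\rho s}V(x(s))$. Its first variation therefore gives a normal multiplier on $[0,s]$ with $p(s)=\pi_s$.

When $P=I$, the solution of (7) vanishes before its jump, so the first term of (6) is absent. These multipliers are thus bounded on $[T_0,s]$ uniformly in $s$. A limit as $s\to\infty$ is a bounded normal multiplier on $[0,\infty)$. Hence $\mathcal E_\rho\subset\Sigma$. ∎

We now prove the main result.

**Theorem 2.** Under A1 and A2, the following are equivalent.

1. No uncontrollable eigenvalue lies on the imaginary axis.
2. For every bounded open set $\Omega^0$ there are $\rho_0,\lambda>0$ with the following property. For each $\rho\in(0,\rho_0]$, there is an open dense subset of $\Omega^0$ on which $V_\rho$ is $C^\infty$, the optimal pair is unique, and $|x(t)|+|u(t)|=O(e^{-\lambda t})$.
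3. The set $\mathcal E_\rho$ has nonempty interior for a sequence of rates $\rho\downarrow0$.

If these conditions hold and $J^*(x)\le C(1+|x|^2)$, one can take $\Omega^0=\mathbb R^n$ in statement 2.

*Proof.* Statement 2 implies statement 3. Statement 3 implies statement 1 by Theorem 1 and Lemma 2, because all small $\rho>0$ are nonresonant.

Assume statement 1, and choose a gap $[-\gamma,\gamma]$. For $0<\rho\le\gamma/2$, estimate (6) holds with $\kappa\ge\gamma/2$. The undiscounted LQR on the controllable subspace has a Hurwitz closed loop, so Lemma 2 gives $n_-(0)=n$. Thus (M2) holds with dimension $n$, and with one radius $r_1$ and one decay rate $\lambda$, for all small $\rho$.

Choose $r\le r_0$ so small that $r$ and the integral term of (6), for an $r$-small pair with $\nu=1$, add up to at most $r_1/2$. Apply Lemma 1 with this $r$. By (6), an optimal pair from $\Omega^0$ with a normal multiplier bounded by $L$ satisfies

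$$
|(x(t),p(t))|\le r_1\qquad\text{for all }t\ge T_1, \tag{12}
$$

where $T_1$ depends only on $L$ and $T_0$. By (M2), both $x$ and $u=-\frac12G^{\mathsf T}p$ are then $O(e^{-\lambda t})$. Lemma 5 now gives uniqueness and exponential convergence on $\mathcal D\cap\Omega^0$.

Points near which $V$ is smooth belong to $\mathcal D$. It remains to find such a point in any nonempty open $O\subset\Omega^0$.

Take $O'$ and $L$ from Lemma 6. Let $\mathcal K$ be the set of initial points of the solutions of (5) that are bounded by $L$ and satisfy (12). It is a compact subset of an embedded $n$-dimensional manifold $W$, namely the preimage of the manifold in (M2) under the time $T_1$ flow. Along (5),

$$
\frac d{dt}\big(e^{-\rho t}H\big)=-\rho e^{-\rho t}c.
$$

A bounded solution from $(x,p)$ therefore has cost $H(x,p)/\rho$. Hence each $x\in O'$ has a point $(x,p)\in\mathcal K$ with $V(x)=H(x,p)/\rho$.

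By Sard's theorem, $O'$ contains a regular value of the projection $W\to\mathbb R^n$. Over a small ball about that value, $\mathcal K$ is contained in finitely many smooth graphs $p=p_i(x)$. The sets $\{x:V(x)=H(x,p_i(x))/\rho\}$ cover the ball. They are closed in it because $V$ is continuous, so one of them has nonempty interior. There $V$ is smooth.

The last assertion follows from the last assertion of Lemma 1. ∎

### E. Discussion

*Why is an unstable mode better than a neutral one?* At first order, the costate of an uncontrollable mode $\mu$ evolves like $e^{(\rho-\mu)t}$. If $\operatorname{Re}\mu>\rho$, it decays whatever its initial value. That value is a free parameter, which can be used to cancel the mode through the nonlinear terms. If $\operatorname{Re}\mu=0$, the costate grows unless its initial value is the one prescribed by transversality. The parameter is then lost.

*How does this differ from [1]?* There the discount factor is chosen after the terminal set. Under statement 1 of Theorem 2, one factor serves all terminal neighborhoods at once, for an open dense set of initial states. Under the growth bound on $J^*$, it does not depend on the size of the initial state either.

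*Is the origin asymptotically stable?* Not always, as Section V-C shows. The next section gives two conditions under which it is.

## IV. Stability and the Admissible Discount Rates

We call the origin *stable* if, for every neighborhood of it, all optimal trajectories that start close enough remain in that neighborhood.

### A. Systems That Are Controllable at Second Order

The next assumption says that the quadratic terms act in every direction missed by the linearization. It is a condition of the type used in the power series method for controllability [19, Ch. 8].

**Assumption 3 (A3).** Let $\psi\ne0$ satisfy $\psi^{\mathsf T}A^kB=0$ for all $k\ge0$. Then there are $\tau>0$ and $v\in L^2(0,\tau)$ such that the solution of $\dot\xi=A\xi+Bv$, $\xi(0)=0$, has $\xi(\tau)=0$, and

$$
\Theta_\psi(v):=\int_0^\tau\psi^{\mathsf T}e^{-tA}\big[D^2f(0)(\xi,\xi)+2(DG(0)\xi)v\big]dt<0 .
$$

We obtain Lipschitz continuity from the index of a second variation, an idea used by Agrachev and Lee [20].

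**Lemma 7.** Under A3, $V_\rho$ is Lipschitz near the origin for every $\rho>0$.

*Proof.* A finite lower semicontinuous function whose proximal subgradients are bounded on an open ball is Lipschitz there [21, Ch. 1, Thm. 7.3]. Suppose, then, that points $x_j\to0$ have proximal subgradients $p_j$ with $|p_j|\to\infty$ and $p_j/|p_j|\to\psi$.

Since $V(x_j)\to0$, the optimal pairs tend to the zero pair in the sense of (F2). Divide the multipliers of Lemma 5 by $|p_j|$ and pass to the limit in (4). This gives $B^{\mathsf T}e^{-tA^{\mathsf T}}\psi=0$ for all $t\ge0$.

Apply A3 on $n+1$ consecutive intervals, using the vector $e^{-t_iA^{\mathsf T}}\psi$ on the interval that starts at $t_i$. The resulting loops $(\xi,v)$ have non-overlapping supports. Hence, for some $s$, the form $\Theta_\psi$ is negative definite on an $(n+1)$-dimensional subspace $Y\subset L^2(0,s)$.

Fix $z$ in (10) at the state of the $j$th optimal pair at time $s$. Then the form

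$$
|p_j|^{-1}D_u^2(\mathcal C-p_j\cdot X)
$$

is nonnegative on $\ker D_uX$, which has codimension at most $n$. As $j\to\infty$, this form converges to $-\psi\cdot D_u^2X(0,0)$. By variation of constants, the limit equals $\Theta_\psi$ on $Y$. For large $j$ the form is therefore negative definite on $Y$. But $Y$ meets the kernel nontrivially, a contradiction. ∎

**Theorem 3.** Assume A1–A3, and let $\rho>0$ be nonresonant. The following are equivalent.

1. The origin is stable, and all optimal pairs from a neighborhood of it converge exponentially.
2. $n_-(\rho)=n$. That is, no uncontrollable eigenvalue has real part in $[0,\rho]$, and the discounted LQR on the controllable subspace has a Hurwitz closed loop.

*Proof.* Statement 1 implies statement 2 by Theorem 1. Assume statement 2, and choose a gap around $\rho$. Let $V$ be $L$-Lipschitz near the origin. Given a small $r$, (2) and (3) give $\eta_0>0$ such that an optimal pair is $r$-small wherever $V\le\eta_0$.

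Suppose $V\le\eta_0$ along an optimal pair on $[t_0,t_1]$. This pair minimizes

$$
\int_{t_0}^{t_1}e^{-\rho t}c\,dt+e^{-\rho t_1}V(x(t_1))-e^{-\rho t_0}V(x(t_0))
$$

over initial states and controls. The sum and chain rules for generalized gradients [22, §2.3] give a normal multiplier with $|p(t_0)|,|p(t_1)|\le L$. By (6),

$$
|p(t)|\le CL\big(e^{-\kappa(t-t_0)}+e^{-\kappa(t_1-t)}\big)+Cr, \tag{13}
$$

with $C$ independent of $r$. Fix $r$ so that $(C+1)r\le r_1/2$.

We claim that, for each $\eta\le\eta_0$, optimal trajectories that start close enough to the origin never reach the level $V=\eta$. Otherwise there are optimal trajectories from $x_j\to0$ that first reach it at times $t_j$. Since $\dot v\le\rho v$ by (3), we have $t_j\to\infty$. Shift $t_j$ to zero and use (13) to pass to a limit. We obtain a solution of (5) on $(-\infty,0]$ with

$$
V(x(-t))\ge\eta e^{-\rho t}\qquad(t\ge0), \tag{14}
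$$

and with $|(x,p)|\le r_1$ at all sufficiently negative times. By Lemma 2, the unstable eigenvalues of $\mathcal H_\rho$ have real part greater than $\rho$. Thus (M2), in reversed time, gives $|x(-t)|=o(e^{-\rho t})$. Since $V(x)\le L|x|$, this contradicts (14).

The claim, together with (2) and (3), proves stability. For an optimal pair that stays in $\{V\le\eta_0\}$, let $t_1\to\infty$ in (13). The limiting multiplier satisfies (12), so the pair converges exponentially. ∎

### B. Systems of Higher Order

Assign an integer weight $k_i\ge1$ to each coordinate $x_i$. The weight of a monomial is the sum of the weights of its factors. Put $N(x)=\sum_i|x_i|^{2/k_i}$.

**Assumption 4 (A4).** All monomials in the Taylor series of $f_i$ at the origin have weight at least $k_i$, and all those of $G_{il}$ have weight at least $k_i-1$. Moreover, $J^*\le CN$ near the origin.

This is the kind of structure provided by a controllable homogeneous approximation, as in [13]. It does not require cost controllability, since $N(x)$ can be much larger than $|x|^2$.

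**Theorem 4.** Assume A1, A2 and A4, and suppose no uncontrollable eigenvalue lies on the imaginary axis. For each bounded $\Omega^0$ there are $\rho_0,C,\lambda>0$ such that, for $0<\rho\le\rho_0$, every optimal pair from $\Omega^0$ converges exponentially. All optimal trajectories from a fixed neighborhood of the origin satisfy $N(x(t))\le Ce^{-\lambda t}N(x(0))$.

*Proof.* By Lemma 1, it suffices to treat an optimal pair that is $r$-small on $[0,\infty)$, with $r$ small. The constants below are independent of small $r$ and $\rho$. Put

$$
c_j=\int_j^{j+1}c\,dt,\qquad n_j=\sum_i\sup_{[j,j+1]}|x_i|^{2/k_i}.
$$

Let $n_j^{k}$ and $n_j^{<k}$ be the parts of this sum with $k_i=k$ and $k_i<k$. By (2), $n_j^1\le Cc_j$.

Let $z$ collect the coordinates of some weight $k\ge2$. By A4, $\dot z=A_kz+R_k$, where

$$
\int_j^{j+1}|R_k|\,dt\le C(n_j^{<k}+c_j)^{k/2}+C(n_j+c_j)^{(k+1)/2}.
$$

In the linearization, the coordinates of weight at least two form an uncontrolled block triangular system with diagonal blocks $A_k$. Hence $A_k$ has no imaginary eigenvalue. Since $z$ is bounded, there is $\theta<1$ such that

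$$
\sup_{[j,j+1]}|z|\le C\theta^j|z(0)|+C\sum_{l\ge0}\theta^{|j-l|}\int_l^{l+1}|R_k|\,dt .
$$

Raise this to the power $2/k\le1$, multiply by $\beta^j$, and sum over $j$. For $\beta=e^{-\rho}$ close to one, we obtain

$$
\sum_j\beta^jn_j^k\le CN(x(0))+C\sum_j\beta^j(n_j^{<k}+c_j)+\varepsilon(r)\sum_j\beta^jn_j,
$$

where $\varepsilon(r)\to0$ as $r\to0$. All the sums are finite. Induct on $k$ and absorb the last term. Since $\sum_j\beta^jc_j\le e^\rho V(x(0))\le CN(x(0))$, this gives $\sum_j\beta^jn_j\le C_1N(x(0))$.

We finish with a contraction argument familiar from MPC [23]. Apply the last bound to each tail of the trajectory. Then $S_j=\sum_{l\ge j}\beta^{l-j}n_l$ satisfies $S_j\le C_1n_j$, so

$$
S_{j+1}=\beta^{-1}(S_j-n_j)\le\beta^{-1}(1-1/C_1)S_j .
$$

The factor is bounded below one for small $\rho$. As $S_0\le C_1N(x(0))$ and $c_j\le CN(x(j))$, both conclusions follow. ∎

### C. Contrast with Nonlinear MPC

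A discount rate $\rho$ is often regarded as a substitute for a horizon of length $1/\rho$. The next result shows that the two differ when there is an unstable uncontrollable mode.

**Proposition 1.** Suppose some uncontrollable eigenvalue $\mu$ has positive real part. Fix $T\ge h>0$, $\rho\ge0$, and a $C^2$ terminal cost $\phi\ge0$ with $\phi(0)=0$. Consider the controller that repeatedly minimizes $\int_0^Te^{-\rho t}c\,dt+\phi(x(T))$ without constraints and applies a minimizer for time $h$. The origin is unstable for this closed loop.

*Proof.* The zero control costs $O(|x|^2)$, so every minimizer has $\|u\|_{L^2}=O(|x|)$. The objective equals $\mathcal Q(x,u)+o(|x|^2+\|u\|^2)$, where $\mathcal Q$ is quadratic and $\mathcal Q(0,u)\ge e^{-\rho T}\|u\|^2$. Hence every minimizer is within $o(|x|)$ of the minimizer of $\mathcal Q(x,\cdot)$, which is linear in $x$.

The closed loop therefore has the form $x(h)=Fx+o(|x|)$. If $\psi\neq0$ satisfies $\psi^*A=\mu\psi^*$ and $\psi^*B=0$, then $\psi^*F=e^{\mu h}\psi^*$. Instability follows from Lyapunov's first method. ∎

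## V. Examples

In all the examples $q(x)=|x|^2$.

### A. Nonholonomic Vehicles

Consider a bracket generating driftless system that satisfies A1, with $\operatorname{rank}G(0)=m<n$. Chow's theorem gives A2. Zero is an uncontrollable eigenvalue of multiplicity $n-m$, and there are no others. By Theorem 1, for every $\rho>0$ the set $\mathcal E_\rho$ has Hausdorff dimension at most $m$.

The same reasoning applies to the four-state car of [1], with the acceleration and the tangent of the steering angle as inputs. The usual parking maneuvers give A2, and $\mathcal E_\rho$ has dimension at most two.

### B. Unstable Uncontrollable Modes

Consider

$$
\dot y_1=u_1,\qquad \dot y_2=u_2,\qquad \dot z=\mu z+y_1u_2-y_2u_1 .
$$

Let $\varphi$ be a bump function. Along the loops $y=\varphi(t)(\cos t,\pm\sin t)$, the last two terms add up to $\pm\varphi^2$. This gives A3. It also gives A2, by first steering $y$ to zero and then scaling a loop.

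The discounted LQR for $\dot y=u$ always has a Hurwitz closed loop. Thus, for $\rho\ne\mu$, statement 1 of Theorem 3 holds exactly when

$$
\mu<0\quad\text{or}\quad\rho<\mu .
$$

For the Brockett integrator, $\mu=0$, no discount rate works. For the unstable plant, $\mu>0$, every rate below $\mu$ works, while every horizon fails by Proposition 1.

Kawski's system $\dot y=u$, $\dot z=z-y^3$ [10] does not satisfy A3. It satisfies A2 and A4 with weights $(1,3)$: steer $y$ to zero, and then cancel $z$ by a bump in $y$ of size $|z|^{1/3}$. By Theorem 4, weak discounting stabilizes it.

### C. The Exceptional Set Can Be Nonempty

Consider

$$
\dot y=d,\qquad \dot d=u_1,\qquad \dot w=u_2,\qquad \dot z=z+d^2+y^2w^2-w^5 .
$$

A1 holds by the triangular structure. For A2, steer $(y,d,w)$ to zero and then cancel $z$ by a bump in $w$. The only uncontrollable eigenvalue is $1$, so Theorem 2 applies.

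**Proposition 2.** For every small $\rho>0$ there is $\delta_0>0$ such that the optimal control from $(y,d,w,z)=(\delta,0,0,0)$ is zero for $0<\delta<\delta_0$. In particular, the origin is not asymptotically stable.

*Proof.* Take $\rho<2/5$. By Lemma 1,, we may assume that the optimal pair is $1$-small on $[0,\infty)$. Constants may depend on $\rho$.

Put $c'=c-y^2+(y-\delta)^2\ge0$. Comparison with the zero control, followed by integration by parts, gives

$$
\int_0^\infty e^{-\rho t}c'\,dt\le\frac{2\delta}\rho\int_0^\infty e^{-\rho t}|d|\,dt. \tag{15}
$$

Let $\tau$ be the first time at which $|y-\delta|=\delta/2$ or $|w|^3=\delta^2/4$. Until that time $\dot z\ge z+d^2$, so $z(t)\ge\int_0^te^{t-s}d(s)^2\,ds$. If $\tau=\infty$, boundedness of $z$ forces $d\equiv0$, and (15) gives $u=0$.

Suppose $\tau<\infty$, and put $S=\int_\tau^\infty e^{-\rho(t-\tau)}c'\,dt\le C$. Since $\dot w=u_2$, we have $w(t)^2\le CSe^{\rho(t-\tau)}$ for $t\ge\tau$. Also $z$ is bounded and $\dot z\ge z-|w|^5$, so

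$$
z(\tau)\le\int_\tau^\infty e^{-(t-\tau)}|w|^5dt\le CS^{5/2}.
$$

By the Cauchy–Schwarz inequality,

$$
\int_0^\tau e^{\rho(\tau-t)}|d|\,dt\le Cz(\tau)^{1/2}\le CS^{5/4},\qquad \int_\tau^\infty e^{-\rho(t-\tau)}|d|\,dt\le CS^{1/2}.
$$

Now (15) yields $S\le C\delta(S^{5/4}+S^{1/2})\le C\delta S^{1/2}$, so $S\le C\delta^2$. Consequently $|w(\tau)|^3\le C\delta^3$ and $|y(\tau)-\delta|\le C\delta^{5/2}$. For small $\delta$, this contradicts the definition of $\tau$. ∎

## VI. Conclusions

Under A1 and A2, weakly discounted optimal control converges exponentially from an open dense subset of each bounded open set exactly when no uncontrollable eigenvalue lies on the imaginary axis. Neither cost controllability nor linear stabilizability is needed. Under A3, the nonresonant rates that give stability with local exponential convergence are read off from one $2n\times2n$ matrix. Under A4, the criterion gives stability and convergence from every state of a bounded set for small rates.

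We have not shown that the exceptional set in Theorem 2 has measure zero. In the presence of a neutral mode, Theorem 1 does not exclude convergence at a slower than exponential rate. Resonant rates, discrete time models and constraints are also not treated here.
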